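# Typed Interpreted Learning

Claude

*Autonomous unpublished manuscript*

*When compositional information sources can interfere with one another*

A class of grammars can be learnable from sounds and learnable from meanings, yet unlearnable from sound–meaning pairs. We determine when this can happen if every information source is computed by simply typed λ-terms from a bounded number of lexical items. With a finite inventory of types it cannot: every combination of sources suffices for identification in the limit, however large the lexical entries are and however much they copy or erase. With any infinite inventory over one base type, it can. The positive result rests on a structure theorem for higher-order matching, which also shows that every system of matching equations in finitely many unknowns is equivalent to a finite subsystem.

**Keywords** Inductive inference, Compositionality, Higher-order matching

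## Introduction

Case, Heinz and Kobele (2014), henceforth CHK, study learners who see derivations only through *views* such as pronunciation, prosody and meaning. They exhibit two effects. A class may be identifiable under each of two views but not under the pair (their theorem 5); we call this *interference*. It may also be identifiable under the pair but under neither view (their theorem 6); we call this *synergy*. They remark that their example of interference is more arbitrary than one expects of natural language, where the views are computed compositionally.

We ask when these effects survive compositionality. If the number of lexical items is unlimited, any finite language can be listed, and compositionality does little to prevent them. We therefore limit the number of items, but not their size, and let each view be computed by simply typed λ-terms, as in Montague semantics and in abstract categorial grammars (de Groote 2001). The answer then depends on the types. If only finitely many are available, neither effect occurs, because every combination of views is learnable (theorem 8). Over one base type, any infinite inventory containing that type produces both effects with four rules (theorem 10).

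The closest learnability results are those of Shinohara (1994), for length-bounded formal systems with boundedly many clauses, and Kanazawa (1996), for $k$-valued categorial grammars. Both exploit the fact that a datum limits the size of the rules or of the derivation behind it. Unrestricted λ-terms limit neither. Other results allow unbounded lexicons, but impose distributional conditions (Yoshinaka and Kanazawa 2011; Kuriyama 2026) or design the extra information so as to help the learner (Charikar et al. 2026). Our views are subject only to typing.

Learning word meanings amounts to solving matching equations between λ-terms (cf. Kanazawa 2001). The solvability of finite systems of such equations is much studied (Stirling 2009), but we need to understand infinite systems. Equivalence to a finite subsystem is known for word equations (Albert and Lawrence 1985), and Marciniec (1997) studies infinite first-order systems with categorial grammars in mind. We prove this compactness property for matching at every order (corollary 7). To our knowledge it is new.

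The nearest technical predecessor is Parys (2016), who describes a term of fixed type by a finite piece of information and a vector of numbers which *approximate* the numerals obtainable from it. We borrow his idea of isolating the productive parts of a term and counting their duplications. Related eliminations of unproductive subterms appear in Kobayashi et al. (2014). Identification requires more than approximation, and our theorem 2 determines the results of computations exactly.

## 1 Mathematical Preliminaries

We fix an effectively given countable signature of base types and typed constants. Terms are explicitly typed and taken up to renaming of bound variables. We write $\mathrm{nf}(M)$ for the β-normal form of $M$, $\simeq$ for βη-equality, and $\mathrm{id}$ for $\lambda x.x$. Each $\simeq$-class contains exactly one *long normal form* $\lambda\vec x.\,a\,M_1\cdots M_l$, in which $a$ is a variable or constant, the body has base type, and the $M_i$ are long normal forms.

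The *tree signature* has one base type $o$ and constants $z:o$, $s:o\to o$ and $b:o\to o\to o$. Its closed β-normal terms of type $o$ contain no λ and are called *trees*. We write $\underline k$ for $s^kz$.

A *text* for a language is an enumeration of it, with repetitions and pauses allowed. A learner *identifies* a class if, on every text for a language in the class, its conjectures converge to one grammar for that language (Gold 1967). As in CHK, learners need not be computable unless we say so, and a class of grammars is *$f$-identifiable* if the class of their languages under the view $f$ is identifiable. We recall that no class containing an infinite strictly ascending chain together with its union is identifiable, since the union is an accumulation point (CHK, §2.4).

A class has *finite elasticity* if there are no data $m_0,m_1,\dots$ and languages $L_0,L_1,\dots$ in the class such that $m_i\notin L_i$ for all $i$, while $m_j\in L_i$ for all $j<i$. The following is due to Wright (1989; see Motoki et al. 1991). We include a proof because we need its uniformity.

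**Lemma 1.** *A class $\{L_i:i\in\mathbb N\}$ with finite elasticity is identifiable. A program for the learner can be computed from a decision procedure for $m\in L_i$.*

*Proof.* Let $e$ be the least index of the target $L$. There is a finite $D\subseteq L$ such that every $L_i$ including $D$ includes $L$. Otherwise, having chosen $m_0,\dots,m_{i-1}\in L$, we could always choose a language containing them and omitting some $m_i\in L$.

At stage $N$, call $i\le N$ a candidate if $L_i$ contains the data seen. Conjecture the least candidate whose language, restricted to the first $N$ possible data, is included in that of every candidate (conjecture $0$ if there is none). Once $D$ has appeared and $N\ge e$, the index $e$ qualifies. Any candidate $i<e$ then has $L_i\supsetneq L$, and so fails to qualify for large $N$. □

## 2 Compositional Grammars

### 2.1 Definitions

A *frame* with $d$ views consists of finitely many typed variables, the *unknowns*, and a set $T$ of $d$-tuples of terms whose free variables are among the unknowns. The set $T$ is arbitrary. A *lexicon* $\theta$ assigns to each unknown a closed term of its type. A *grammar* is a frame together with a lexicon.

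A tectostructure of the grammar is a tuple $(t_1,\dots,t_d)\in T$ together with the entries of the unknowns occurring in it. The view $f_i$ maps it to the long normal form of $t_i\theta$. For nonempty $V\subseteq\{1,\dots,d\}$ we put $f_V=\langle f_i\rangle_{i\in V}$. A class of grammars is *bounded* if it uses only finitely many frames, up to renaming of unknowns. No condition is placed on its lexicons.

Our main examples are *context-free λ-grammars*. Each nonterminal $A$ has types $A^1,\dots,A^d$, and rules have the form
$$A\to\langle M_1,\dots,M_d\rangle(B_1,\dots,B_l),$$
where $M_i$ is a closed term of type $B_1^i\to\cdots\to B_l^i\to A^i$. In view $i$, a derivation tree is evaluated by applying the term $M_i$ at its root to the values of its daughters. Replacing each $M_i$ in each rule by its own unknown turns the derivation trees from the start symbol $S$ into a frame. With strings coded as terms of type $o\to o$, these grammars include context-free and multiple context-free grammars (de Groote and Pogodalla 2004), equipped with any Montague-style semantics.

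For a set of types $\Theta$, let $\mathscr C_d(n,\Theta)$ consist of the context-free λ-grammars with at most $n$ rules, at most $n$ daughters per rule, and all nonterminal types in $\Theta$. This class is bounded when $\Theta$ is finite.

### 2.2 Intuition

Suppose an unknown stands for a word in two letters, coded as a constant-free term of type $(o\to o)\to(o\to o)\to o\to o$. Supplying $s$ and $\mathrm{id}$ for the letters reveals how often the first letter occurs. Supplying $s$ twice reveals the length. Supplying $\mathrm{id}$ twice reveals nothing. Thus a small datum may come from an arbitrarily large lexical entry.

In each case, however, a feature of the entry is either ignored or displayed in full. A learner would be endangered by observations which say only "this feature is at least $k$", for arbitrarily large $k$. We will show that a fixed type does not permit them. Each type has finitely many features, and every observation is explained by the exact values of some features which it forces to be small.

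### 2.3 Relations to Higher-Order Matching

Fix unknowns $X_1:\sigma_1,\dots,X_n:\sigma_n$. A *matching equation* has the form $t\simeq m$, where $m$ is closed and $t$ is a term of the same type whose free variables are unknowns. A lexicon $\theta$ *solves* it if $t\theta\simeq m$.

**Theorem 2.** *There are a number $r$ and a map $\kappa$ from lexicons to $\mathbb N^r$ with the following property. For every closed term $m$ there is a number $N$ such that, for all $t$ and $\theta$ with $t\theta\simeq m$, some set $J$ of coordinates satisfies:*

1. *$\kappa_j(\theta)\le N$ for all $j\in J$;*
2. *$t\theta'\simeq m$ whenever $\kappa(\theta')$ agrees with $\kappa(\theta)$ on $J$.*

Note that $\kappa$ does not depend on the equation, and $N$ does not depend on $t$. The proof takes three lemmas. The first reduces everything to trees, using normalization by evaluation (Berger and Schwichtenberg 1991).

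**Lemma 3.** *There is a translation $(\cdot)^\circ$ of types and terms into the tree signature, commuting with application, abstraction and substitution, and there are closed terms ${\downarrow_\tau}:\tau^\circ\to o\to o$, such that for closed $M,M':\tau$,*
$$M\simeq M'\quad\text{iff}\quad \mathrm{nf}({\downarrow_\tau}M^\circ z)=\mathrm{nf}({\downarrow_\tau}M'^\circ z).$$

*Proof.* Obtain $\tau^\circ$ by replacing each base type with $o\to o$. Define ${\downarrow_\tau}$ and ${\uparrow_\tau}:(o\to o)\to\tau^\circ$ to be identities at base types, and put
$${\downarrow_{\sigma\to\tau}}=\lambda f\,v.\ {\downarrow_\tau}\big(f({\uparrow_\sigma}(\lambda v'.v))\big)(s\,v),$$
$${\uparrow_{\sigma\to\tau}}=\lambda e\,x.\ {\uparrow_\tau}\big(\lambda v.\,b\,(e\,v)\,({\downarrow_\sigma}x\,v)\big).$$
Give the $i$th constant $a$ the label $\ulcorner a\urcorner=s(b\,z\,\underline i)$. Obtain $M^\circ$ by retyping variables and replacing each constant $a:\sigma$ with ${\uparrow_\sigma}(\lambda v.\ulcorner a\urcorner)$. This translation preserves $\simeq$.

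For a long normal form with free variables among $x_0,\dots,x_{k-1}$, put $\ulcorner x_i\urcorner=\underline i$ and define a tree by
$$\mathrm{code}_k(\lambda x_k.M)=\mathrm{code}_{k+1}(M),$$
$$\mathrm{code}_k(a\,M_1\cdots M_l)=b\,(\cdots(b\,\ulcorner a\urcorner\,\mathrm{code}_k(M_1))\cdots)\,\mathrm{code}_k(M_l).$$
Let $M^\bullet$ be $M^\circ$ with each free $x_i$ replaced by ${\uparrow}(\lambda v.\underline i)$. By induction on $M$, we have ${\downarrow}M^\bullet\,\underline k=_\beta\mathrm{code}_k(M)$: for an abstraction unfold $\downarrow$ once, and for $a\,M_1\cdots M_l$ unfold $\uparrow$ $l$ times. So for any closed $M$, the tree $\mathrm{nf}({\downarrow}M^\circ z)$ is the code of its long normal form.

Given the types of a long normal form and of $x_0,\dots,x_{k-1}$, the code determines the term. The type fixes the λ-prefix. The first subtree on the left spine whose root is not $b$ is the label of the head. The head fixes the types of the arguments, and we continue recursively. □

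In the next two lemmas all terms are over the tree signature, and "normal" means β-normal. The *weight* of a term is given by
$$|a|=1\ \text{ for a variable or constant }a,\qquad |t\,u|=|t|+|u|,\qquad |\lambda x.t|=|t|-1.$$
A term is *good* if each of its λs binds at least one occurrence and $|u|>0$ for each of its subterms $t\,u$. It is *heavy* if it is good and has positive weight. In particular, variables are heavy. A *heavy substitution* replaces finitely many variables by heavy terms.

**Lemma 4.**

1. *A good term has nonnegative weight, and is closed if its weight is $0$.*
2. *Heavy substitution preserves goodness and does not decrease weight.*
3. *β-reduction of a good term preserves goodness and the set of free variables, and does not decrease weight.*
4. *For each $\tau$ and $W$, there are finitely many closed good normal terms of type $\tau$ and weight at most $W$.*

*Proof.* (1) The weight is the number of occurrences of constants and free variables, plus $k-1$ for each λ that binds $k$ occurrences. In a good term all these contributions are nonnegative.

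(2) Leaves of weight $1$ are replaced by good terms of weight at least $1$, so no subterm loses weight.

(3) In a good redex $(\lambda x.t)u$, the term $u$ is heavy and $x$ occurs $k\ge1$ times in $t$. The contractum is good by (2), has the same free variables, and satisfies
$$|t[u/x]|-|(\lambda x.t)u|=(k-1)(|u|-1)\ge0.$$
Hence enclosing λs still bind something, and enclosing arguments keep positive weight.

(4) Arguments of constants have type $o$ and so do not begin with λ. Thus each λ of a normal term lies either in its initial prefix or in the prefix of an argument of some variable $y$. In the second case call the variable it binds a child of $y$.

Let $\ell$ be the length of $\tau$. Initial variables have types which are proper subexpressions of $\tau$, and the type of a child is a proper subexpression of its parent's. So there are at most $\ell$ initial variables and at most $\ell$ generations. By the count in (1), each variable occurs at most $W+1$ times, and so has at most $(W+1)\ell$ children. This bounds the number of λs. The number of leaves exceeds it by at most $W$, and the variables have types from a finite set. □

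Arbitrary terms are not good, since they may erase arguments or pass weightless ones such as $\mathrm{id}$. We now confine all such behaviour to a finite amount of information.

By induction on types we define a finite set of *shapes* for each type. Each shape has a finite list of typed *slots*. A *value* $(p;\vec u)$ is a shape $p$ with a heavy normal term, possibly open, of the right type in each slot.

The type $o$ has one shape, with one slot of type $o$. We identify a value of type $o$ with the term in that slot.

A *table* for $\sigma\to\tau$ specifies, for each shape $p$ of $\sigma$,

- a shape $q_p$ of $\tau$, and
- for each slot $j$ of $q_p$, a set $I_{pj}$ of slots of $p$ and a good normal term $h_{pj}$.

The term $h_{pj}$ takes arguments of the types of the slots in $I_{pj}$, in order, and returns the type of slot $j$. We require that $|h_{pj}|>0$ or $I_{pj}\neq\emptyset$.

The shape of a table is what remains when every $h_{pj}$ of positive weight is replaced by an empty slot. The entries of weight $0$ stay in the shape. By lemma 4(1) and (4) there are finitely many shapes. The values of type $\sigma\to\tau$ are exactly the tables.

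A table $w$ is applied to a value by
$$w\cdot(p;\vec u)=\big(q_p;\ (\mathrm{nf}(h_{pj}\,\vec u_{I_{pj}}))_j\big),$$
where $\vec u_I$ lists the $u_i$ with $i\in I$. Each $h_{pj}\,\vec u_{I_{pj}}$ is heavy, so the result is a value by lemma 4(3).

A heavy substitution $\xi$ acts on a value by substituting and normalizing in each slot. By lemma 4 the result is a value of the same shape. Since weightless entries are closed, confluence gives $(w\cdot v)\xi=w\xi\cdot v\xi$.

We now interpret every term $M$ as a value $[\![M]\!]\rho$, where the finite environment $\rho$ assigns values to its free variables.

- $[\![x]\!]\rho=\rho(x)$, and $[\![M\,M']\!]\rho=[\![M]\!]\rho\cdot[\![M']\!]\rho$.
- Let $q$ be the shape of $o\to o$ whose one entry uses its argument and is a slot. We set $[\![z]\!]=z$ and $[\![s]\!]=(q;s)$. The table $[\![b]\!]$ has result shape $q$, and its one entry uses its argument and is the term $b$. Thus $[\![s]\!]\cdot u=s\,u$ and $[\![b]\!]\cdot u\cdot u'=b\,u\,u'$.
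- $[\![\lambda x.M]\!]\rho$ is the following table. For each shape $p$ take distinct fresh variables $\vec y$, and let $[\![M]\!]\rho[x:=(p;\vec y)]=(q_p;\vec t\,)$. Put $I_{pj}=\{i:y_i\text{ is free in }t_j\}$ and $h_{pj}=\lambda\vec y_{I_{pj}}.t_j$.

The last clause does define a table, since $h_{pj}$ is good and normal, and is the heavy term $t_j$ when $I_{pj}=\emptyset$.

**Lemma 5.** *The value $[\![M]\!]\rho$ is independent of the choice of fresh variables, and its free variables are among those of the values in $\rho$. Moreover:*

1. *$([\![M]\!]\rho)\xi=[\![M]\!](\rho\xi)$ for every heavy substitution $\xi$;*
2. *$[\![\lambda x.M]\!]\rho\cdot v=[\![M]\!]\rho[x:=v]$;*
3. *$[\![M]\!]=\mathrm{nf}(M)$ for closed $M:o$.*

*Proof.* We prove the opening claims and (1) together by induction on $M$. Only abstraction needs attention. The claim about free variables holds because every $y_i$ free in $t_j$ is abstracted. Independence of $\vec y$ follows from (1) for the body, applied to a renaming.

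For (1), choose $\vec y$ fresh for $\xi$ as well. By induction, passing from $\rho$ to $\rho\xi$ keeps $q_p$ and replaces $t_j$ by $\mathrm{nf}(t_j\xi)$. By lemma 4(2) and (3), the same $y_i$ are free in these two terms. So $I_{pj}$ is unchanged and $h_{pj}$ becomes $\mathrm{nf}(h_{pj}\xi)$. If $h_{pj}$ has weight $0$, it is closed and does not change. If it has positive weight, so does its replacement. Hence the shape of the table is unchanged and $\xi$ has been applied to its slots.

For (2), let $v=(p;\vec u)$ and $\xi=[\vec u/\vec y]$, so that $\rho\xi=\rho$. The left side is $(q_p;(\mathrm{nf}(t_j\xi))_j)$, which equals the right side by (1).

For (3), define a logical relation between closed terms and closed values. At type $o$, let $M\sim u$ iff $\mathrm{nf}(M)=u$. At arrow types, let $M\sim w$ iff $M'\sim v$ always implies $M\,M'\sim w\cdot v$. The relation is invariant under β-conversion of the term.

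We claim that $M\gamma\sim[\![M]\!]\rho$ whenever $\gamma(x)\sim\rho(x)$ for all $x$ in the domain of $\rho$. This follows by induction on $M$. Variables, constants and applications are immediate. For abstractions, if $M'\sim v$ then
$$((\lambda x.M)\gamma)\,M'=_\beta M\gamma[x:=M']\sim[\![M]\!]\rho[x:=v]=[\![\lambda x.M]\!]\rho\cdot v.$$
The claim for closed $M:o$ is (3). □

*Proof of theorem 2.* Pack a lexicon into the closed term
$$\hat\theta=\lambda g.\,g\,\theta(X_1)^\circ\cdots\theta(X_n)^\circ$$
of type $\sigma=(\sigma_1^\circ\to\cdots\to\sigma_n^\circ\to o)\to o$. Number the shapes of $\sigma$ injectively, and likewise the closed terms. If $[\![\hat\theta]\!]=(p;\vec u)$, let $\kappa(\theta)$ list the number of $p$ and the numbers of the $u_i$. Since $\sigma$ has finitely many shapes, we can pad these lists with zeros to a common length $r$.

Given $m:\tau$, let $c=\mathrm{nf}({\downarrow_\tau}m^\circ z)$. By lemma 4(4), only finitely many closed good normal terms of weight at most $|c|$ fit a slot of some shape of $\sigma$. Choose $N$ to exceed their numbers and the numbers of all the shapes.

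Now suppose $t\theta\simeq m$, with $[\![\hat\theta]\!]=(p;\vec u)$. Form the closed term
$$C=\lambda Y.\,Y(\lambda X_1\cdots X_n.\,{\downarrow_\tau}t^\circ z)$$
of type $\sigma\to o$. By lemma 3, a lexicon $\theta'$ solves $t\simeq m$ iff $\mathrm{nf}(C\hat\theta')=c$.

The table $[\![C]\!]$ has a single entry $(I,h)$ for the shape $p$. By lemma 5(3), whenever $[\![\hat\theta']\!]=(p;\vec u')$,
$$\mathrm{nf}(C\hat\theta')=\mathrm{nf}(h\,\vec u'_I).$$
Let $J$ consist of the shape coordinate and the coordinates of the slots in $I$. The displayed equation gives condition 2. Since $h\,\vec u_I$ is good and has normal form $c$, lemma 4(3) gives
$$|h|+\sum_{i\in I}|u_i|\le|c|.$$
So $|u_i|\le|c|$ for every $i\in I$, which gives condition 1. □

**Corollary 6.** *Every infinite sequence of lexicons has an infinite subsequence with the following property. For every set $T$ of terms in the unknowns and every closed $m$, the condition "$t\theta\simeq m$ for some $t\in T$" holds either for all members $\theta$ of the subsequence or for only finitely many.*

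*Proof.* Choose a subsequence on which each coordinate of $\kappa$ is constant or tends to infinity. Let $N$ be the bound for $m$. If the condition holds infinitely often, it holds, with some witness $t$, for a member $\theta$ whose nonconstant coordinates all exceed $N$. The set $J$ for $t$ and $\theta$ then contains only constant coordinates. So every member solves $t\simeq m$. □

**Corollary 7.** *Every system of matching equations in finitely many unknowns has the same solutions as one of its finite subsystems.*

*Proof.* Otherwise we can successively choose lexicons $\theta_i$ and equations $E_i$ of the system so that $\theta_i$ solves $E_0,\dots,E_{i-1}$ but not $E_i$. Let $\theta_i$ be the first member of a subsequence given by corollary 6. All later members solve $E_i$, so $\theta_i$ does too, a contradiction. □

In contrast with word equations, it is essential that one side be closed. Consider the equations $X\,\bar k\simeq Y\,\bar k$, one for each Church numeral $\bar k$, where $X$ and $Y$ map numerals to numerals. For any $K$, write $\prod_{k=0}^K(x-k)=P-Q$ with $P,Q\in\mathbb N[x]$. Both polynomials are λ-definable, and they solve exactly the equations with $k\le K$.

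### 2.4 The Compositional Landscape

We can now prove the main results on learning. The first excludes both of CHK's effects from bounded classes.

**Theorem 8.** *For every bounded class and every nonempty $V$, the class of $f_V$-languages has finite elasticity, so the class is $f_V$-identifiable. For finite $\Theta$, a program which $f_V$-identifies $\mathscr C_d(n,\Theta)$ can be computed from $d$, $n$, $\Theta$ and $V$.*

*Proof.* Coding a tuple $(M_1,\dots,M_l)$ as $\lambda g.\,g\,M_1\cdots M_l$ commutes with substitution, and preserves and reflects $\simeq$. So for elasticity we may treat $f_V$ as a single view.

Suppose $m_i\notin L_i$ for all $i$, and $m_j\in L_i$ for $j<i$. Infinitely many of the $L_i$ come from one frame. Apply corollary 6 to their lexicons, and let $L_i$ correspond to the first member of the subsequence. The languages of all later members contain $m_i$, so $L_i$ does too, a contradiction. Lemma 1 gives identifiability.

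For the second claim we need to decide membership. This is known (Salvati 2010), and can be seen as follows. Given a grammar and a datum $(m_i)_{i\in V}$ of the types of its start symbol, let $c_i=\mathrm{nf}({\downarrow}m_i^\circ z)$. Interpret $o$ as the finite set consisting of the subtrees of the $c_i$ and one element standing for all other trees. Interpret $z,s,b$ accordingly, and arrow types as full function spaces. A closed term of type $o$ then denotes $c_i$ iff its normal form is $c_i$.

Translate the rules by $(\cdot)^\circ$. The finite set of tuples of denotations derivable from each nonterminal is computed by iterating the rules to a fixed point. By lemma 3, the set for $S$ decides membership. □

For the converse, we work over a signature with the single base type $o$ which contains $z$ and $s$. A type $\sigma$ *counts to* $k\in\mathbb N\cup\{\infty\}$ if there are closed terms $Z:\sigma$, $F:\sigma\to\sigma$ and $O:\sigma\to o$ such that
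$$O(F^iZ)\simeq\underline{\min(i,k)}\quad\text{for all }i\in\mathbb N.$$
The type $o$ counts to $0$ by $(z,\mathrm{id},\mathrm{id})$ and to $\infty$ by $(z,s,\mathrm{id})$.

**Lemma 9.** *If $\Theta$ is infinite, then for every finite $k\ge1$ some type in $\Theta$ counts to $k$.*

*Proof.* Write $\neg\sigma$ for $\sigma\to o$, and $o^l\to o$ for the type with $l$ arguments of type $o$. Call $\alpha$ a *retract* of $\sigma$ if there are closed $e:\alpha\to\sigma$ and $e':\sigma\to\alpha$ with $e'(e\,x)\simeq x$. If $(Z,F,O)$ counts to $k$ at $\alpha$, then $(eZ,\ e\circ F\circ e',\ O\circ e')$ does so at $\sigma$.

Let $\sigma=\sigma_1\to\cdots\to\sigma_a\to o$. Suppose $\alpha_1,\dots,\alpha_l$, with $l\ge0$, are retracts of $\sigma_{j_1},\dots,\sigma_{j_l}$ for distinct indices $j_i$. Then $\alpha_1\to\cdots\to\alpha_l\to o$ is a retract of $\sigma$, by
$$e=\lambda g\,\vec x.\,g\,(e_1'x_{j_1})\cdots(e_l'x_{j_l}),\qquad e'=\lambda f\,\vec y.\,f\,N_1\cdots N_a,$$
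where $N_{j_i}=e_iy_i$ and every other $N_j$ has the form $\lambda\vec w.z$.

Regard $\sigma$ as a tree whose immediate subtrees are $\sigma_1,\dots,\sigma_a$. It follows by induction that, if this tree has a node at depth $j$ with at least $l$ daughters, then $\neg^j(o^l\to o)$ is a retract of $\sigma$. Only finitely many trees have depth below $2k+2$ and branching at most $k$. So some type in $\Theta$ has as a retract either $\neg^j(o^{k+1}\to o)$, for some $j$, or $\neg^{2k+2}o$. We show that these types count to $k$.

The type $o^{k+1}\to o$ does so by
$$Z=\lambda x_0\cdots x_k.\,x_0,\qquad F=\lambda g\,x_0\cdots x_k.\,g\,x_1\cdots x_k\,x_k,\qquad O=\lambda g.\,g\,\underline0\cdots\underline k.$$
Further, if $(Z,F,O)$ counts to $k$ at $\alpha$, then $(O,\ \lambda g.\,g\circ F,\ \lambda g.\,gZ)$ does so at $\neg\alpha$. This settles the first case.

For the second, put $\tau_j=\neg^{2j}o$. Code lists of $j$ numbers at type $\tau_j$ by $[\,]=z$ and $[a,\vec a]=\lambda g.\,s^a(g\,[\vec a])$. Define $P_j:\tau_j\to\tau_{j+1}$ and $Q:\tau_{k+1}\to\tau_k$ by
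$$P_0=\lambda x\,g.\,g\,x,\qquad P_{j+1}=\lambda\Phi\,g.\,\Phi(\lambda x.\,g(P_jx)),\qquad Q=\lambda\Phi\,g.\,\Phi(\lambda x.\,x\,g).$$
Then $P_j[\vec a]\simeq[\vec a,0]$ by induction on $j$, and $Q[a,a',\vec a]\simeq[a+a',\vec a]$.

Take $Z=[0,1,\dots,1]$ with $k$ ones, and $F=P_k\circ Q$. The first entry of $F^iZ$ is $\min(i,k)$, and $O=\lambda\Phi.\,\Phi(\lambda x.z)$ reads it off. □

**Theorem 10.** *Over such a signature, let $\Theta$ be a set of types containing $o$, and let $n\ge4$. The following are equivalent.*

1. *$\Theta$ is finite.*
2. *$\mathscr C_2(n,\Theta)$ is identifiable under each of $f_1$, $f_2$ and $\langle f_1,f_2\rangle$.*
3. *No subclass of $\mathscr C_2(n,\Theta)$ exhibits interference.*
4. *No subclass of $\mathscr C_2(n,\Theta)$ exhibits synergy.*

*Proof.* By theorem 8, (1) implies (2). Identifiability passes to subclasses, so (2) implies (3) and (4).

Suppose $\Theta$ is infinite. For each $k\in\mathbb N\cup\{\infty\}$ choose $(Z_k,F_k,O_k)$ counting to $k$ at a type in $\Theta$. We use these to build compositional variants of CHK's two examples, writing numbers for numerals.

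Let $G_k$ have the rules
$$S\to\langle s,s\rangle(S),\qquad S\to\langle\mathrm{id},O_k\rangle(A),\qquad A\to\langle\mathrm{id},F_k\rangle(A),\qquad A\to\langle z,Z_k\rangle.$$
It generates the pairs $(i,i+j)$ with $i,j\in\mathbb N$ and $j\le k$. Under either single view, every $G_k$ generates $\mathbb N$, so a constant learner succeeds. Under the pair of views, the languages for finite $k$ form a strictly ascending chain whose union is the language of $G_\infty$. So (3) fails.

Let $H_{k,l}$ have the rules
$$S\to\langle O_k,O_l\rangle(A),\qquad A\to\langle F_k,F_l\rangle(A),\qquad A\to\langle Z_k,Z_l\rangle.$$
It generates the pairs $(\min(i,k),\min(i,l))$. Consider the class consisting of $H_{0,\infty}$, $H_{\infty,0}$ and all $H_{k,k}$ with $k$ finite. Under either single view it contains $\mathbb N$ and every $\{0,\dots,k\}$, so it is not identifiable.

Under the pair of views, conjecture $H_{0,\infty}$ once some $(0,j)$ with $j>0$ has appeared, and $H_{\infty,0}$ in the symmetric case. Otherwise conjecture $H_{k,k}$, where $k$ is the largest number seen. This learner identifies the class, so (4) fails. □

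Theorem 8 concerns meanings presented as logical forms. The next result shows that this matters. Let $\bar f_2$ report a first-order sentence only up to logical equivalence.

**Theorem 11.** *There is a class with a single frame which is $f_1$-identifiable and $\bar f_2$-identifiable, but not $\langle f_1,\bar f_2\rangle$-identifiable.*

*Proof.* Add base types $\mathsf e$ and $\mathsf t$, the usual logical constants, and a predicate $\mathsf{dog}$. At the type $(\mathsf e\to\mathsf t)\to\mathsf t$ put
$$Z=\lambda P.\top,\qquad F=\lambda Q\,P.\,\exists x\big(Px\wedge Q(\lambda y.\,Py\wedge y\ne x)\big).$$
Then $\varphi_i=F^iZ\,\mathsf{dog}$ says that there are at least $i$ dogs. Let $O_\infty=\lambda Q.\,Q\,\mathsf{dog}$, and for finite $k$ let $O_k=\lambda Q.\,(Q\,\mathsf{dog})\vee\varphi_k$. Thus $O_k(F^iZ)$ is logically equivalent to $\varphi_{\min(i,k)}$.

For each $k\le\infty$ take the grammar
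$$S\to\langle\mathrm{id},O_\infty\rangle(A),\qquad S\to\langle\lambda x.z,O_k\rangle(A),\qquad A\to\langle s,F\rangle(A),\qquad A\to\langle z,Z\rangle.$$
Up to logical equivalence it generates all pairs $(i,\varphi_i)$, together with the pairs $(0,\varphi_j)$ for $j\le k$. Neither projection depends on $k$. The pair languages form a strictly ascending chain together with its union. □

## 3 Learning from Unordered Szilard Words

The bound on the number of rules need not be given in advance, since one information source may supply it for the others. Let $\Theta_n$ consist of the first $n$ types in an effective enumeration. Say that $f_1$ *bounds* a class $\mathscr G$ of context-free λ-grammars if some learner, on every $f_1$-text for every $G\in\mathscr G$, converges to a number $n$ with $G\in\mathscr C_d(n,\Theta_n)$.

**Corollary 12.** *If $f_1$ bounds $\mathscr G$, then $\mathscr G$ is $f_V$-identifiable for every $V$ containing $1$. The learner is computable if the bounding learner is.*

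*Proof.* Compute the current guess $n$ from the first components of the data, and run the learner of theorem 8 for $\mathscr C_d(n,\Theta_n)$ on all the data. The guess eventually stops changing and is correct. □

CHK set aside the strong learning of Clark (2013) because a canonical grammar need not be one that supports semantic interpretation. A strong learner recovers the target's rules, and so bounds their number and length. Hence, whenever such grammars do support a semantics, with one term per rule and nonterminal types from a fixed finite inventory, they remain identifiable from sound–meaning pairs.

CHK also revisit Mäkinen (1992), whose learner receives each string with its Szilard word, the sequence of names of the rules in its derivation. Names are arbitrary and grammar-dependent, and distinct rules have distinct names. Let $\mathtt{names}$ report only the *set* of names used, without order or multiplicity. Let $\mathscr N_d(n,\Theta)$ consist of the named context-free λ-grammars with *any* number of rules, at most $n$ daughters per rule, and nonterminal types in $\Theta$.

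**Theorem 13.** *If $\Theta$ is finite, then $\mathscr N_d(n,\Theta)$ is $\langle\mathtt{names},f_V\rangle$-identifiable by a computable learner, for every nonempty $V$. If $\Theta$ is infinite and as in theorem 10, then $\mathscr N_2(1,\Theta)$ is not $\langle\mathtt{names},f_1\rangle$-identifiable.*

*Proof.* Let $\Theta$ be finite. For a finite set $K$ of names, consider the grammars all of whose names lie in $K$. Code subsets of $K$ by Church numerals, and append to each tuple in a frame the code of the set of names used in that derivation. This makes $\mathtt{names}$ an additional view of a bounded class, so theorem 8 gives finite elasticity.

Membership stays decidable, since the fixed-point computation can record sets of names alongside denotations. Lemma 1 therefore supplies a learner, uniformly in $K$. Run it with $K$ the set of names seen so far. This set converges to the names of those rules of the target which occur in some complete derivation, and deleting the other rules does not change the language.

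For the second claim, give the three rules of $H_{k,k}$ names which do not depend on $k$. Let $K_1$ contain all three names, and let $K_0$ omit that of the recursive rule. For $1\le k\le\infty$ the language is
$$\{(K_0,0)\}\cup\{(K_1,j):j\in\mathbb N,\ 1\le j\le k\}.$$
These languages form a strictly ascending chain together with its union. □

Compared with Mäkinen's result, theorem 13 uses less information and covers far more grammars, together with their meanings. His learner is efficient, however, and we claim nothing of the kind for ours.

## Conclusion

CHK expected compositionality to constrain the way information sources interact. For lexicons with boundedly many items, the constraint comes from the types. A finite inventory makes every combination of views learnable, with no assumption that the views are coordinated, linear or informative. An infinite inventory over one base type lets lexical entries count up to arbitrary thresholds, and this restores both interference and synergy.

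Theorem 11 adds that the form in which meanings are observed matters as well. The same class can be learnable from sentences paired with logical forms, and unlearnable from sentences paired with truth conditions.

We have not determined which infinite inventories permit interference when there are several base types. Nor do we have useful bounds on the data a learner needs, since the number of shapes grows very quickly with the order of the types.
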